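# Sharp Convergence Rates for Adagrad under Expected Gradient Outer Product Reparameterization

Claude

*Autonomous unpublished manuscript*

## Abstract

DePavia, Cruzado, Liang, Charisopoulos and Willett proposed running Adagrad in the eigenbasis of the expected gradient outer product (EGOP). For convex objectives on a ball in $\mathbb R^d$, they bound the average error after $T$ steps by a multiple of $(\mathrm{sr}+d\sqrt\delta)/T$. Here $\mathrm{sr}$ is the EGOP stable rank and $\delta<1$ measures how much the Hessian varies. For the same algorithm and assumptions, we prove the rate $\sqrt{\mathrm{sr}+\delta\sqrt d}\,/\,T$, and we show that it is tight when Adagrad's stability parameter is small. We then show that the best iterate can converge faster than $1/T$, without momentum. On convex quadratics its rate is $\tilde O(\mathrm{sr}/T^{4/3})$ on every ball, and $\tilde O(\mathrm{sr}/T^2)$ when the minimizer is near the center. The second rate is optimal over all tunings, up to logarithms. Both rates extend to non-quadratic objectives with an additional $1/T$ term that vanishes with $\delta$. In the original coordinates, no tuning beats $1/T$, even on quadratics of rank three.

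## 1 Introduction

Adagrad [1, 2] gives each coordinate its own step size, so its behavior depends on the basis in which the objective is written. DePavia et al. [3] choose this basis by diagonalizing the second moment of sampled gradients. Their main theorem shows that the resulting basis has small coordinate-wise smoothness constants, and inserts these constants into a general bound for Adagrad.

This argument has two limits. It cannot produce a rate faster than $1/T$. It also compares two upper bounds, so it does not show that the original coordinates are actually slower. We therefore ask:

> ***How fast does Adagrad really converge in the EGOP eigenbasis, and how much of that speed is due to the basis?***

Our starting point is a property of the EGOP eigenbasis that smoothness constants do not record. In this basis each partial derivative is a multiple of its own coordinate, plus a coupling term. The relative sizes of the main coupling terms are square-summable, with a bound that does not depend on the dimension, the spectrum or any eigengap. This lets us follow Adagrad one coordinate at a time.

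**Contributions.** **(1)** We strengthen the main theorem of [3] for every step size and under a weaker hypothesis. After tuning, the dependence on the stable rank drops to its square root (Theorem 1). **(2)** We prove best-iterate rates whose leading terms are $T^{-4/3}$ and $T^{-2}$ (Theorem 2 and Corollary 3). **(3)** We give lower bounds matching Theorem 1 and the $T^{-2}$ rate (Theorem 4). **(4)** We separate the actual worst-case rates in the two coordinate systems (Theorem 5).

### 1.1 Related Work

**Adagrad under anisotropic smoothness.** Liu, Pan and Zhang [4] prove the rate $\|\vec L\|_1D_\infty^2/T$ for convex objectives, where $\vec L$ lists the coordinate-wise smoothness constants and $D_\infty$ is the $\ell_\infty$ diameter. Xie et al. [5] and Kovalev [6] extend this rate to general preconditioner structures. Jiang, Maladkar and Mokhtari [7] treat non-convex objectives. On a quadratic over a Euclidean ball, the bounds of [4, 5, 6] for diagonal Adagrad are at least of order $\mathrm{sr}/T$ in every basis. Our bounds thus improve on them even when the Hessian is diagonal. Adagrad-type methods with Nesterov acceleration attain $T^{-2}$ rates [6, 8]. Here the update is left unchanged.

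**Change of basis.** The sensitivity of Adam to rotations is studied in [9, 10]. Sun, Li and Lin [11] give stationarity guarantees for optimizers, such as SOAP, that rotate their coordinates. The closest work to our best-iterate result is by Das et al. [12]. They show that a variant of Adam can beat gradient descent on positive definite quadratics with diagonal or diagonally dominant Hessians. Their bounds use random initialization and depend on the dimension or the condition number. Our rates for quadratics hold from every starting point and involve neither quantity.

**Borrowed techniques.** The one-step inequality for Adagrad and its self-bounding use are standard [1, 2, 4]. Comparing the EGOP with the squared Hessian and taking matrix square roots is the idea of [3]. Our proof of Lemma 7 solves a Sylvester equation, as in relative perturbation theory [13]. The proof of Theorem 2 uses a discrete inequality of Agmon type in a small-gain argument, a device from control theory.

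### 1.2 Notation

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|x\|_H^2=\langle x,Hx\rangle$, and $e_i$ for the standard basis vectors. The symbols $\lesssim$, $\gtrsim$ and $C$ involve only absolute constants, and $\tilde O$ hides logarithms.

## 2 EGOP Reparameterization

For a distribution $\rho$ on $\mathbb R^d$, write
$$\mathrm{EGOP}(f)=\mathbb E_{\theta\sim\rho}[\nabla f(\theta)\nabla f(\theta)^\top]=V\,\mathrm{diag}(\lambda_1,\dots,\lambda_d)\,V^\top,$$
with $V$ orthogonal and $\lambda_1\ge\dots\ge\lambda_d$. We assume $\lambda_1>0$. The stable rank is $\mathrm{sr}=\sum_i\sqrt{\lambda_i/\lambda_1}$.

Given a constraint set $\Theta$, the method of [3] applies projected Adagrad to $\tilde f=f\circ V$ on $\tilde\Theta=V^\top\Theta$:
$$\tilde\theta_{t+1}=\Pi^{H_t}_{\tilde\Theta}\big(\tilde\theta_t-\eta H_t^{-1}g_t\big),\qquad g_t=\nabla\tilde f(\tilde\theta_t),\qquad H_{t,i}=\Big(\epsilon^2+\sum_{j=0}^t g_{j,i}^2\Big)^{1/2}.$$
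Here $\eta,\epsilon>0$, the matrix $H_t$ is diagonal with entries $H_{t,i}$, and $\Pi^{H}$ is the projection in the norm $\|\cdot\|_H$. We put $\theta_t=V\tilde\theta_t$. Our upper bounds hold for every choice of eigenbasis and every $\theta_0\in\Theta$.

## 3 Convergence Guarantees under EGOP Reparameterization

We work in the setting of the main theorem of [3].

**Assumption 1.** The set $\Theta$ is a closed ball of diameter $D$. The function $f:\mathbb R^d\to\mathbb R$ is convex and twice differentiable, with continuous Hessian on $\Theta$. It attains its global minimum $f^*$ at a point $\theta^*\in\Theta$. The distribution $\rho$ is supported in $\Theta$, has mean $\theta_c$ and covariance $c^2I$ with $c>0$, and satisfies $\|\theta_c-\theta^*\|\le c$.

Define
$$\mu=\frac{\sqrt{\lambda_1}}c,\qquad \ell=\max_{\theta\in\Theta}\|\nabla^2f(\theta)-\nabla^2f(\theta^*)\|,\qquad \delta_f=\frac{\sqrt d\,\ell D}{\sqrt{\lambda_1}},\qquad r=\mathrm{sr}+\delta_f\sqrt d .$$
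The number $\mu$ is the scale of the curvature. For quadratics, $\delta_f=0$ and $r=\mathrm{sr}$.

The theorem of [3] requires one more hypothesis. Let $\beta_1=\|Ve_1\|_1^2/d\le1$.

**Assumption 2.** The Hessian is $H$-Lipschitz on $\Theta$, and for some $\delta\in[0,\beta_1^2)$,
$$H^2D^4+2HD^3\|\nabla^2f(\theta^*)\|\le\delta\lambda_1 .$$

This is the condition on $H$ in [3], rearranged. Under both assumptions, [3] proves
$$\frac1T\sum_{t<T}\big(f(\theta_t)-f^*\big)\lesssim\frac{\bar\mu}T\Big(\eta+\frac{D^2}\eta\Big)^2\big(\mathrm{sr}+d\sqrt\delta\big)+\frac{\epsilon D^2}{\eta T},\qquad \bar\mu=\frac{\sqrt{1+\delta}\,\|\vec L\|_1}{d(\beta_1-\delta)},\tag{1}$$
where $\vec L$ refers to the original coordinates. Its proof shows that $\|\vec L\|_1\ge\frac d{2c}\frac{(\beta_1-\delta)\sqrt{\lambda_1}}{\sqrt{1+\delta}}$, which says $\mu\le2\bar\mu$. Lemma 6 below shows that Assumption 2 implies $\delta_f\le\delta$.

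**Theorem 1 (Average error).** Under Assumption 1, for all $\eta,\epsilon>0$ and $T\ge1$,
$$\frac1T\sum_{t<T}\big(f(\theta_t)-f^*\big)\lesssim\frac\mu T\Big(\eta^2r+(1+\delta_f)\frac{D^4}{\eta^2}\Big)+\frac{\epsilon D^2}{\eta T}.$$
If $\delta_f\le1$ and $\eta=Dr^{-1/4}$, the first term is of order $\mu D^2\sqrt r/T$.

Theorem 1 implies (1) for every $\eta$. It removes the stable rank and the dimension from the term $D^4/\eta^2$, and it replaces $d\sqrt\delta$ by $\delta\sqrt d$ in the other term.

An average that includes $\theta_0$ cannot decay faster than $1/T$. For individual iterates, however, most of the term $D^4/\eta^2$ is transient. Let $\omega\le D/2$ be the distance from $\theta^*$ to the center of $\Theta$, and put
$$\Lambda=\log\Big(e+\frac{36T\mu^2D^2}{\epsilon^2}\Big),\qquad K=\Lambda\Big(1+\frac{\omega^2}{\eta^2}\Big),\qquad \delta_T=\min\Big\{\delta_f\big(1+\sqrt{T/d}\big),\ \sqrt{\delta_f}\Big\}.$$

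**Theorem 2 (Best iterate).** Suppose Assumption 1 holds and $\delta_f\le1$. For all $\eta,\epsilon>0$ and $T\ge1$,
$$\min_{t<T}f(\theta_t)-f^*\lesssim\frac{\Lambda\mu r\eta^2}T+\mu D^2\exp\Big(-\frac{\eta\sqrt T}{CKD}\Big)+\frac KT\Big(\frac{\delta_T\,\mu D^4}{\eta^2}+\frac{\epsilon D^2}\eta\Big).$$

**Corollary 3.** In the setting of Theorem 2, let $\epsilon\le\mu D/T^3$.

(a) On every ball there is a step size for which
$$\min_{t<T}f(\theta_t)-f^*\lesssim\Lambda^5\mu D^2\Big(\frac r{T^{4/3}}+\frac{\delta_T^{1/3}r^{2/3}}T\Big).$$

(b) If $\omega\le D/\sqrt T$, there is a step size for which
$$\min_{t<T}f(\theta_t)-f^*\lesssim\Lambda^5\mu D^2\Big(\frac r{T^2}+\frac{\sqrt{\delta_T\,r}}T\Big).$$

The step sizes are given explicitly in the proof. Part (b) applies whenever the ball is centered at the sampling mean $\theta_c$ and $T\le d$. Indeed, in that case $\omega\le c\le D/(2\sqrt d)$ by (2) below, and also $\delta_T\le2\delta_f$. For quadratics covered by (b), the number of steps sufficient for error $\varepsilon\mu D^2$ falls from $O(\mathrm{sr}/\varepsilon)$ to $\tilde O(\sqrt{\mathrm{sr}/\varepsilon})$.

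## 4 Lower Bounds and Separation from the Original Coordinates

In this section $\mu,D>0$ are arbitrary. Every instance satisfies Assumption 1 with these values and with $\omega=0$. An instance in Theorem 4 includes a choice of EGOP eigenbasis and starting point.

**Theorem 4 (Tightness).**

(a) Let $d\ge3$ and $2\le k\le d$ be integers, let $\delta\in[0,1)$, and let $\eta>0$. For all small enough $\epsilon$ and all large enough $T$, some instance satisfying Assumption 2 with this $\delta$, and with $\mathrm{sr}\le k$, has
$$\frac1T\sum_{t<T}\big(f(\theta_t)-f^*\big)\gtrsim\frac\mu T\Big(\eta^2\big(k+\delta\sqrt d\big)+\frac{D^4}{\eta^2}\Big).$$

(b) Let $2\le k\le T$ and $d>32T$. For all $\eta,\epsilon>0$, some quadratic instance with $\mathrm{sr}\le k$ has
$$\min_{t<T}f(\theta_t)-f^*\gtrsim\mu D^2k/T^2 .$$

**Theorem 5 (Separation).** Let $d\ge100T^2$. There is a convex quadratic of rank three, with $\mathrm{sr}\le3$, that has the following property. For all $\eta,\epsilon>0$, Adagrad in the original coordinates has a starting point from which
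$$\min_{t<T}f(\theta_t)-f^*\gtrsim\mu D^2/T.$$
If $\epsilon\le\eta\mu/4$, the right side can be replaced by $\mu D^2$.

On the same quadratic, Corollary 3(b) gives $\tilde O(\mu D^2/T^2)$ from every starting point. A change of basis alone therefore changes the exponent of the dimension-free rate.

## 5 Conclusions and Limitations

We have determined the worst-case average error of EGOP-reparameterized Adagrad on the class of [3], for small $\epsilon$. Up to logarithms, we have also determined its optimally tuned best-iterate rate on quadratics whose minimizer is near the center of the ball.

We do not know whether the exponent $4/3$ for arbitrary balls is sharp, or whether the $\delta_T$ terms in Corollary 3 are. As in [3], the guarantees use exact gradients and the exact EGOP, and they are strongest for nearly quadratic objectives. The exact EGOP costs $d+1$ gradients when $\rho$ is uniform on the vertices of a regular simplex. Finally, these results describe Adagrad and are not new oracle complexity bounds: accelerated gradient descent attains $T^{-2}$ in every basis.

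## A Proofs

**Notation for proofs.** We use coordinates $x=V^\top(\theta-\theta^*)$ and set $F(x)=f(\theta^*+Vx)-f^*$ and $g=\nabla F$. The constraint set becomes a ball $\mathcal B$ that contains $0$ and has center $z$, with $\|z\|=\omega$. Let $A=\nabla^2F(0)$ and $\bar A(x)=\int_0^1\nabla^2F(\tau x)\,d\tau$. On $\mathcal B$ we have $\|x\|\le D$ and
$$g(x)=\bar A(x)x,\qquad\bar A(x)\succeq0,\qquad\|\bar A(x)-A\|\le\ell,\qquad q(x):=\langle g(x),x\rangle\ge F(x).$$
Put
$$s_i=\sqrt{\lambda_i}/c,\qquad S=\mathrm{diag}(s_i),\qquad\nu=\ell D/c=\delta_f\mu/\sqrt d,\qquad\tilde L_i=2(s_i+\nu).$$
Then $\sum_i\tilde L_i=2\mu r$. The total variance $dc^2$ of $\rho$ is at most the squared radius of $\Theta$, so
$$D\ge2c\sqrt d,\qquad\nu\ge2\ell\sqrt d.\tag{2}$$

### A.1 Proofs from Section 3

#### Helper lemmas

**Lemma 6.** Assumptions 1 and 2 imply $\delta_f\le\delta$.

*Proof.* Let $y=\ell D/\sqrt{\lambda_1}$. Since $\ell\le HD$, Assumption 2 gives $y^2+2yD\|A\|/\sqrt{\lambda_1}\le\delta<1$. In particular $y<1$. Under $\rho$ we have $\mathbb E\,xx^\top\preceq2c^2I$, so Minkowski's inequality gives $\sqrt{\lambda_1}\le\sqrt2\,c\|A\|+\ell D$. Together with (2), this yields
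$$y^2+2\sqrt{2d}\,y(1-y)\le\delta<1 .$$
Hence $2\sqrt{2d}\,y<1+y$, so $y<0.55$ and $2\sqrt2(1-y)>1$. The display now gives $\delta_f=\sqrt d\,y\le\delta$. ∎

The next lemma contains everything we use about the EGOP eigenbasis.

**Lemma 7 (Square-summable coupling).** There are nonnegative vectors $m,b\in\mathbb R^d$ with $\|m\|\le4\nu$, $\|b\|\le1$, and $b_i=0$ whenever $s_i\le\nu$, such that the following hold on $\mathcal B$.

(a) $|g_i(x)-s_ix_i|\le m_iD+b_i\min\{s_iD,\sqrt{s_i\,q(x)}\}$.

(b) $\bar A(x)\preceq\mathrm{diag}(\tilde L_i)$ and $\sum_ig_i(x)^2/\tilde L_i\le q(x)$, with the convention $0/0=0$.

(c) With $a_i=2s_i+m_i$, we have $g_i(x)^2\le a_i\,q(x)$ and $|g_i(x)|\le a_iD$.

*Proof.* Write a sample from $\rho$ as $X=c(Y+u)$, where $\mathbb EY=0$, $\mathbb EYY^\top=I$ and $\|u\|\le1$. Let $h(x)=g(x)-Ax$, so that $\|h\|\le\ell D=c\nu$.

We have $\mathbb E\,g(X)g(X)^\top=c^2S^2$. Hence the variables $\varphi_i=g_i(X)/(cs_i)$ with $s_i>0$ are orthonormal. Put $\varphi_i=0$ if $s_i=0$. Then, almost surely,
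$$S\varphi=AY+Au+h(X)/c.\tag{3}$$
Define $v_i=\mathbb E\varphi_i$ and the vectors $\alpha_i=\mathbb E[\varphi_ih(X)]/c$ and $\gamma_i=\mathbb E[h_i(X)Y]/c$. Bessel's inequality gives
$$\sum_iv_i^2\le1,\qquad\sum_i\|\alpha_i\|^2\le\nu^2,\qquad\sum_i\|\gamma_i\|^2\le\nu^2 .$$
Multiply (3) by $\varphi_i$ and take expectations. Separately, multiply the $i$th coordinate of (3) by $Y$ and take expectations. This gives
$$s_ie_i=A\,\mathbb E[\varphi_iY]+v_iAu+\alpha_i,\qquad s_i\,\mathbb E[\varphi_iY]=Ae_i+\gamma_i .$$
Eliminating $\mathbb E[\varphi_iY]$, we obtain
$$(s_iI+A)(s_iI-A)e_i=s_iv_iAu+A\gamma_i+s_i\alpha_i .$$
Suppose $s_i>0$, and let $\xi_i=(s_iI+A)^{-1}u$. Both $(s_iI+A)^{-1}A$ and $s_i(s_iI+A)^{-1}$ are contractions. Therefore $\|A\xi_i\|\le1$, $\|\xi_i\|\le1/s_i$, and
$$Ae_i=s_ie_i-s_iv_iA\xi_i-k_i,\qquad\|k_i\|\le n_i:=\|\alpha_i\|+\|\gamma_i\|.\tag{4}$$
If $s_i=0$, then $Ae_i=-\gamma_i$, so (4) holds with $\xi_i=0$.

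Set $m_i=n_i+2\ell+\nu|v_i|$ and $b_i=|v_i|\mathbf 1\{s_i>\nu\}$. By (2), $\|m\|\le4\nu$.

(a) By (4) and the symmetry of $A$,
$$|g_i(x)-s_ix_i|\le(n_i+\ell)D+s_i|v_i|\,|\langle\xi_i,Ax\rangle| .$$
The last term is at most $s_i|v_i|D$. This proves (a) when $s_i\le\nu$, and it gives the first branch of the minimum otherwise. If $s_i>\nu$, then $s_i\ge2\ell$, so
$$\langle\xi_i,\bar A\xi_i\rangle\le\frac1{4s_i}+\frac\ell{s_i^2}\le\frac1{s_i}.$$
Cauchy–Schwarz for the form $\bar A$ then gives $|\langle\xi_i,Ax\rangle|\le\sqrt{q/s_i}+\ell D/s_i$. This gives the second branch.

(b) By (3), $Ay=\mathbb E[Y\langle S\varphi-h(X)/c,\,y\rangle]$ for every vector $y$. Bessel's inequality gives $\|Ay\|\le\|Sy\|+\nu\|y\|$, so $A^2\preceq2(S+\nu I)^2$. The matrix square root is operator monotone, and $\ell\le\nu/2$. Hence
$$\bar A\preceq\sqrt2(S+\nu I)+\ell I\preceq\mathrm{diag}(\tilde L_i).$$
The second claim follows from $\langle g,y\rangle^2\le q\,\langle y,\bar Ay\rangle\le q\sum_i\tilde L_iy_i^2$ by optimizing over $y$.

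(c) We have $g_i^2\le\bar A_{ii}\,q$, and (4) gives $\bar A_{ii}\le2s_i+n_i+\ell\le a_i$. The second claim follows from (a). ∎

We now turn to the iterates. Let $H_{-1}=\epsilon I$, and write
$$q_t=q(x_t),\qquad\psi_{t,i}=g_{t,i}/H_{t,i}\in[-1,1],\qquad\Delta_{t,i}=H_{t,i}-H_{t-1,i},\qquad\Phi_t=\|x_t\|^2_{H_{t-1}} .$$
For a finite set $I$ of times, let
$$R(I)=\sum_{t\in I}q_t,\quad G_i(I)=\Big(\sum_{t\in I}g_{t,i}^2\Big)^{1/2},\quad\pi_i(I)=\sum_{t\in I}\psi_{t,i}^2,\quad\Delta_i(I)=\sum_{t\in I}\Delta_{t,i}.$$
Write $I_T=\{0,\dots,T-1\}$ and $R_T=R(I_T)$. Lemma 7(b) gives
$$\sum_iG_i(I)^2/\tilde L_i\le R(I).\tag{5}$$

**Lemma 8.**

(a) $\Phi_{t+1}+2\eta q_t\le\Phi_t+\sum_i(x_{t,i}^2+2\eta^2)\Delta_{t,i}$.

(b) $\Delta_i(I)\le G_i(I)\min\{1,\sqrt{\pi_i(I)}\}$, and $\pi_i(I_T)\le\log(H_{T-1,i}^2/\epsilon^2)$.

(c) If $0\le w_{t,i}\le\min\{|x_{t,i}|,W_i\}$ for all $t\in I$ and all $i$, then
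$$\sum_{t\in I}\sum_iw_{t,i}^2\Delta_{t,i}\le D\Big(R(I)\sum_ia_iW_i^2\Big)^{1/2}.$$

*Proof.* Since $\Delta_{t,i}=g_{t,i}^2/(H_{t,i}+H_{t-1,i})$, we have
$$\Delta_{t,i}\le g_{t,i}\psi_{t,i}\le2\Delta_{t,i}.\tag{6}$$

(a) The projection is nonexpansive in $\|\cdot\|_{H_t}$ and fixes $0$. Thus $\Phi_{t+1}\le\|x_t\|_{H_t}^2-2\eta q_t+\eta^2\sum_ig_{t,i}\psi_{t,i}$. Now apply (6).

(b) By concavity of the square root, deleting $\epsilon^2$ and the times outside $I$ from the accumulator can only increase its increments at times in $I$. The enlarged increments sum to $G_i(I)$. The bound with $\sqrt{\pi_i(I)}$ follows from (6) and Cauchy–Schwarz. Finally, $\psi_{t,i}^2=1-H_{t-1,i}^2/H_{t,i}^2\le\log(H_{t,i}^2/H_{t-1,i}^2)$, which telescopes.

(c) Let $I_\tau=\{t\in I:w_{t,i}^2>\tau\}$. By (b), Cauchy–Schwarz and Lemma 7(c),
$$\sum_{t\in I}w_{t,i}^2\Delta_{t,i}=\int_0^{W_i^2}\Delta_i(I_\tau)\,d\tau\le W_i\Big(\sum_{t\in I}w_{t,i}^2g_{t,i}^2\Big)^{1/2}\le W_i\sqrt{a_i}\Big(\sum_{t\in I}x_{t,i}^2q_t\Big)^{1/2}.$$
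Sum over $i$, apply Cauchy–Schwarz again, and use $\|x_t\|\le D$. ∎

Define $\zeta_i=D\min\{1,m_i/s_i\}$, with $\zeta_i=D$ if $s_i=0$. Treating the cases $s_i\le m_i$ and $s_i>m_i$ separately gives $a_i\zeta_i^2\le3m_iD^2$. Since $\sum_im_i\le4\nu\sqrt d$,
$$\sum_ia_i\zeta_i^2\le12\,\delta_f\mu D^2.\tag{7}$$
Let $p_{t,i}=b_i\min\{D,\sqrt{q_t/s_i}\}$, with $p_{t,i}=0$ if $b_i=0$.

**Lemma 9 (When a coordinate can grow).** If $|x_{t+1,i}|>\max\{|x_{t,i}|,|z_i|,\eta\}$, then
$$|x_{t,i}|\le\zeta_i+p_{t,i}\qquad\text{and}\qquad|x_{t+1,i}|\le|x_{t,i}|+\eta|\psi_{t,i}| .$$

*Proof.* The optimality condition for the projection is $H_t(x_{t+1}-x_t+\eta\psi_t)+\kappa(x_{t+1}-z)=0$ for some $\kappa\ge0$. Thus $x_{t+1,i}$ lies between $x_{t,i}-\eta\psi_{t,i}$ and $z_i$. The hypothesis therefore forces $|x_{t+1,i}|\le|x_{t,i}-\eta\psi_{t,i}|$, which gives the second claim.

Suppose the first claim fails. Then $\zeta_i<D$, so $\zeta_i=m_iD/s_i$. By Lemma 7(a), $g_{t,i}$ has the same sign as $x_{t,i}$. Hence $|x_{t,i}-\eta\psi_{t,i}|\le\max\{|x_{t,i}|,\eta\}$, which contradicts the hypothesis. ∎

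#### Proof of Theorem 1

By Lemma 9 and induction on $t$,
$$|x_{t,i}|\le\eta+W_i,\qquad W_i:=|x_{0,i}|+|z_i|+b_iD+\zeta_i .$$
The vectors $x_0$, $z$ and $Db$ have norm at most $D$, and $\max_ia_i\le(2+4\delta_f)\mu$. With (7), this gives $\sum_ia_iW_i^2\lesssim(1+\delta_f)\mu D^2$.

Put $w_{t,i}=(|x_{t,i}|-\eta)_+$, so that $x_{t,i}^2\le2\eta^2+2w_{t,i}^2$. By Lemma 8(b) and (5), $\sum_i\Delta_i(I_T)\le\sqrt{2\mu rR_T}$. Summing Lemma 8(a) and applying Lemma 8(c) gives
$$2\eta R_T\le\epsilon D^2+4\eta^2\sqrt{2\mu rR_T}+CD^2\sqrt{(1+\delta_f)\mu R_T}.$$
Solving for $R_T$,
$$R_T\lesssim\mu r\eta^2+(1+\delta_f)\frac{\mu D^4}{\eta^2}+\frac{\epsilon D^2}\eta.\tag{8}$$
Since $F(x_t)\le q_t$, the theorem follows. ∎

#### Proof of Theorem 2

We find a time window in which the preconditioner barely changes on the coordinates that matter. Within that window, the error decays geometrically to the claimed level.

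If $\eta>Dr^{-1/4}$, the claim follows from Theorem 1. So assume $\eta\le Dr^{-1/4}\le D$. Then (8) gives
$$R_T\lesssim\mu D^4/\eta^2+\epsilon D^2/\eta.\tag{9}$$
Since $\nu\le\mu$, Lemma 7 gives $a_i\le6\max\{s_i,\nu\}\le6\mu$ and $q_t\le4\mu D^2$. By Lemmas 7(c) and 8(b), $\pi_i(I_T)\le\Lambda$.

Let $N=\lceil3\cdot48^2K\rceil$. If $T<2N$, then $\eta\sqrt T/(KD)\lesssim1$, and the claim follows from $q_t\le4\mu D^2$. So assume $T\ge2N$.

*Step 1: choosing the window.* Let $J=\{i:|z_i|>\eta\}$, so that $|J|\le\omega^2/\eta^2$. Consider the additive set functions
$$U_1(I)=\sum_i\big(b_i^2+\mathbf 1\{i\in J\}\big)\pi_i(I),\qquad U_2(I)=\sum_i\tilde L_i\pi_i(I).$$
They satisfy $U_1(I_T)\le K$ and $U_2(I_T)\le2\mu r\Lambda$. Take $N$ disjoint intervals in $I_T$, each of length $n=\lfloor T/N\rfloor\ge2$. By Markov's inequality, one of them, say $[t_0,t_1)$, satisfies
$$U_1\le48^{-2},\qquad U_2\le6\mu r\Lambda/N.\tag{10}$$
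Fix $j\in[t_0,t_1)$ and let $I=[j,t_1)$. This interval also satisfies (10).

*Step 2: coordinates in $J$.* For $i\in J$ and $t\in I$ we have $\psi_{t,i}^2\le1/2$, so $\Delta_{t,i}\le\psi_{t,i}^2H_{t,i}\le2\psi_{t,i}^2H_{t-1,i}$. With $\Phi^*=\max_{t\in I}\Phi_t$, it follows that
$$\sum_{t\in I}\sum_{i\in J}x_{t,i}^2\Delta_{t,i}\le2U_1(I)\,\Phi^*\le\Phi^*/2 .$$
Let
$$E=\sum_{t\in I}\sum_{i\notin J}x_{t,i}^2\Delta_{t,i}+2\eta^2\sum_i\Delta_i(I).$$
Summing Lemma 8(a) over initial segments of $I$ gives $\Phi^*\le2(\Phi_j+E)$. Summing it over all of $I$ then gives
$$\eta R(I)\le\Phi_j+E.\tag{11}$$

*Step 3: the other coordinates.* For $i\notin J$, put $y_{t,i}=(|x_{t,i}|-\zeta_i-\eta)_+$. If $y_{t+1,i}>y_{t,i}$, then Lemma 9 applies, because $|z_i|\le\eta$. It gives $y_{t+1,i}\le p_{t,i}$ and $y_{t+1,i}-y_{t,i}\le\eta|\psi_{t,i}|$. Hence, in all cases,
$$y_{t+1,i}^2-y_{t,i}^2\le2\eta|\psi_{t,i}|\,p_{t,i}.$$
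Summing and applying Cauchy–Schwarz,
$$\max_{t\in I}y_{t,i}^2\le x_{j,i}^2+2\eta b_i\sqrt{\pi_i(I)R(I)/s_i},$$
where the last term is zero if $b_i=0$. If $b_i>0$, then $\tilde L_i\le4s_i$. So Lemma 8(b), Cauchy–Schwarz and (5) give
$$\sum_{t\in I}\sum_{i\notin J}y_{t,i}^2\Delta_{t,i}\le\sum_ix_{j,i}^2\Delta_i(I)+4\eta\sqrt{U_1(I)}\,R(I).$$

Now let $w_{t,i}=\min\{|x_{t,i}|,\zeta_i\}$, so that $x_{t,i}^2\le3(y_{t,i}^2+\eta^2+w_{t,i}^2)$. The $w$ terms are bounded by Lemma 8(c) and (7). Also, $\sum_i\Delta_i(I)\le\sqrt{U_2(I)R(I)}$ by Lemma 8(b) and (5). Using (10), we get
$$E\le3\sum_ix_{j,i}^2\Delta_i(I)+\frac\eta4R(I)+5\eta^2\sqrt{U_2(I)R(I)}+3D^2\sqrt{12\,\delta_f\mu R(I)} .$$
Insert this in (11), use $H_{j-1,i}+\Delta_i(I)\le H_{T-1,i}$, and solve for $R(I)$:
$$R(I)\lesssim\frac{\|x_j\|^2_{H_{T-1}}}\eta+\frac{\Lambda\mu r\eta^2}N+\frac{\delta_f\mu D^4}{\eta^2}.\tag{12}$$

*Step 4: the initial term.* Let $\Gamma_i=G_i(I_T)$, so that $H_{T-1,i}\le\epsilon+\Gamma_i$. With $\hat s_i=\max\{s_i,\nu\}$, Lemma 7 gives
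$$\Gamma_i\le\min\big\{6\hat s_iD\sqrt T,\ 2\sqrt{\hat s_iR_T}\big\}.$$
Put $\Gamma=\min\{6\nu D\sqrt T,\,2\sqrt{\nu R_T}\}$. The coordinates with $s_i\le\nu$ contribute at most $D^2\Gamma$ to $\sum_ix_{j,i}^2\Gamma_i$. For $s_i>\nu$, Lemma 7(a) gives
$$x_{j,i}^2\le3\Big(\frac{g_{j,i}^2}{s_i^2}+\frac{b_i^2q_j}{s_i}+\frac{m_i^2D^2}{s_i^2}\Big).$$
By $\Gamma_i\le6s_iD\sqrt T$ and Lemma 7(b), the first two terms contribute at most $90D\sqrt T\,q_j$. The third term vanishes if $\nu=0$. Otherwise $\Gamma_i\le(s_i/\nu)\Gamma$, so it contributes at most $3D^2\Gamma\|m\|^2/\nu^2\le48D^2\Gamma$. Therefore
$$\|x_j\|^2_{H_{T-1}}\le\epsilon D^2+90D\sqrt T\,q_j+49D^2\Gamma .$$
The two branches of $\Gamma$, together with $\eta\le D$ and (9), give respectively
$$\frac{D^2\Gamma}\eta\lesssim\delta_f\sqrt{\frac Td}\,\frac{\mu D^4}{\eta^2},\qquad\frac{D^2\Gamma}\eta\lesssim\sqrt{\delta_f}\,\frac{\mu D^4}{\eta^2}+\frac{\epsilon D^2}\eta .$$
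Since $\delta_f\le\delta_T$, inequality (12) becomes
$$R([j,t_1))\le Mq_j+Z\qquad\text{for all }j\in[t_0,t_1),\tag{13}$$
where $M$ and $Z$ do not depend on $j$ and satisfy
$$M=\frac{CD\sqrt T}\eta\ge1,\qquad0\le Z\lesssim\frac{\Lambda\mu r\eta^2}N+\frac{\delta_T\mu D^4}{\eta^2}+\frac{\epsilon D^2}\eta .$$

*Step 5: geometric decay.* Let $Q_j=R([j,t_1))$. Since $Q_{j+1}=Q_j-q_j$, inequality (13) gives
$$Q_{j+1}-Z\le(1-1/M)(Q_j-Z).$$
Also $Q_{t_0}\le4\mu D^2n$. After $\lfloor n/2\rfloor\ge n/3$ steps, at least $n/2$ iterates remain in the window. Averaging over them,
$$\min_{t<T}q_t\le\frac{2Z}n+8\mu D^2e^{-n/(3M)} .$$
Since $n\ge T/(2N)$ and $N\lesssim K$, this is the claimed bound. ∎

#### Proof of Corollary 3

Let $C_1$ be a large absolute constant. Choose
$$\text{(a)}\quad\frac{\eta^2}{D^2}=\frac{C_1\Lambda^4}{T^{1/3}}+\Big(\frac{\delta_T}r\Big)^{1/3},\qquad\qquad\text{(b)}\quad\frac{\eta^2}{D^2}=\frac{C_1\Lambda^4}T+\Big(\frac{\delta_T}r\Big)^{1/2}.$$
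In case (a), $K\le\Lambda(1+D^2/\eta^2)$. In case (b), $K\le2\Lambda$. In both cases
$$\frac{\eta\sqrt T}{KD}\ge\frac{\sqrt{C_1}\,\Lambda}2,\qquad\frac{K\delta_TD^4}{\eta^2}\le2\Lambda r\eta^2 .$$
Since $\Lambda\ge\log T$, the exponential term in Theorem 2 is at most $\mu D^2/T^2$. Moreover, $\eta\ge D/\sqrt T$ and $K\le2\Lambda T$, so $K\epsilon D^2/\eta\le2\Lambda\mu\eta^2$. Every term in Theorem 2 is therefore $\lesssim\Lambda\mu r\eta^2/T$. Substituting $\eta$ gives both claims. ∎

### A.2 Proofs from Section 4

Let $\varrho=D/2$, center the ball at the minimizer $0$, and let $\rho$ be uniform on $\{\pm\varrho e_i\}$. Then $c=\varrho/\sqrt d$. The quadratic $\frac12\langle x,Ax\rangle$ has EGOP $c^2A^2$, so $\mu=\|A\|$ and $\mathrm{sr}=\mathrm{tr}A/\|A\|$.

The constructions use three ways in which Adagrad can be slow: short steps, oscillation and delayed instability.

**Lemma 10.** Let $w$ be a unit vector with exactly $n$ nonzero entries, all of equal magnitude. Let $\sigma>0$, and suppose $\nabla F(yw)=\sigma yw$ for all $y$. Adagrad started on the line $\mathbb Rw$ stays on it. Write $x_t=y_tw$.

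(a) Let $n=1$ and $y_0=\varrho$. If $4\eta\sqrt t\le\varrho$ or $2t\eta\sigma\le\epsilon$, then $y_t\ge\varrho/2$.

(b) Let $y_0=\varrho$ and $\epsilon\le\eta\sigma/4$. Then $|y_t|=\varrho$ for all $t\le3n\eta^2/(16\varrho^2)$.

(c) Let $n=1$ and $\epsilon\le\eta\sigma/100$, and omit the projection. For each integer $\tau\ge0$ there is a $y_0$ such that $|y_\tau|\ge0.9\eta$ and $|y_t|\le2^{-|t-\tau|}\eta$ for all $t$.

*Proof.* All coordinates in the support of $w$ share the accumulator $h_t=(\epsilon^2+\frac{\sigma^2}n\sum_{j\le t}y_j^2)^{1/2}$. So the iterates stay on the line, and $y_{t+1}$ equals $(1-\eta\sigma/h_t)y_t$ clipped to $[-\varrho,\varrho]$.

(a) While the iterates are positive they decrease, and step $j$ has length at most $\min\{\eta/\sqrt{j+1},\,\eta\sigma\varrho/\epsilon\}$. By induction, the first $t$ steps have total length at most $\varrho/2$.

(b) If $1\le t\le3n\eta^2/(16\varrho^2)$, then $h_{t-1}\le\eta\sigma/2$. So $|y_{t-1}|=\varrho$ implies $|y_t|=\varrho$.

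(c) For $\tau=0$, take $y_0=\eta$. For $\tau\ge1$, the intermediate value theorem gives a $y_0\in(0,3\epsilon/\sigma]$ with $\sigma^2\sum_{t<\tau}y_t^2=9\epsilon^2$. For $t<\tau$ we then have $h_t\le\sqrt{10}\,\epsilon\le\eta\sigma/31$, so $|y_{t+1}|\ge30|y_t|$. It follows that $\sigma^2y_{\tau-1}^2\ge9\epsilon^2\cdot\frac{899}{900}$, and hence
$$\eta\ge|y_\tau|\ge\tfrac{30}{31}\cdot\tfrac3{\sqrt{10}}\cdot\sqrt{\tfrac{899}{900}}\;\eta\ge0.9\eta .$$
In both cases, induction on $t\ge\tau$ gives $0.9\eta\sigma\le h_t\le(10\epsilon^2+\frac43\eta^2\sigma^2)^{1/2}\le2\eta\sigma$, and so $|y_{t+1}|\le|y_t|/2$. ∎

#### Proof of Theorem 4

We construct objectives $F$ with diagonal EGOP. We then set $f=F\circ V^\top$ and rotate $\rho$ accordingly, where $V$ is orthogonal with first column $d^{-1/2}(1,\dots,1)$. This makes $V$ an EGOP eigenbasis with $\beta_1=1$.

(a) It suffices to obtain each of the three terms on a separate instance.

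For $A=\mu e_1e_1^\top$, Lemma 10(a) gives $F(x_t)\ge\mu\varrho^2/8$ for $0\le t\le\varrho^2/(16\eta^2)$. The total error is $\gtrsim\mu D^4/\eta^2$.

In the setting of Lemma 10(b), the total error is at least $3\sigma n\eta^2/32$. Taking $A=\mu\sum_{i\le k}e_ie_i^\top$ and $n=k$ gives the term $\mu k\eta^2$.

For the last term, let $\delta>0$. We add curvature in a dense direction and hide it from the EGOP. Let $w=(0,1,\dots,1)/\sqrt{d-1}$. Fix a smooth function $\chi$ with $\chi(0)=1$ that vanishes on $[1/4,\infty)$, and put
$$B(x)=\sum_{p\in\{\pm\varrho e_i\}}\langle w,p\rangle\,\langle w,x-p\rangle\,\chi\big(\|x-p\|^2/\varrho^2\big).$$
The summands have disjoint supports. These supports avoid the line $\mathbb Rw$, because each $p$ is at distance at least $\varrho/\sqrt2$ from it. Since $|\langle w,p\rangle|\le\varrho/\sqrt{d-1}$, there is an absolute constant $C_0\ge1$ such that $\|\nabla^2B\|\le C_0/\sqrt d$ and $\nabla^2B$ is $C_0/(\varrho\sqrt d)$-Lipschitz.

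Set $\alpha=\delta\mu/(32d)$, $\sigma_0=\alpha\sqrt d/C_0$, $A_0=\mathrm{diag}(\mu,\alpha,\dots,\alpha)$, and
$$F(x)=\tfrac12\langle x,A_0x\rangle+\sigma_0\big(\tfrac12\langle w,x\rangle^2-B(x)\big).$$
This function is convex, because $\sigma_0\|\nabla^2B\|\le\alpha$. At each sample point $p$ we have $\nabla F(p)=A_0p$. So the EGOP is $c^2A_0^2$, and $\mathrm{sr}\le2$.

The Hessian is $H$-Lipschitz with $H=\alpha/\varrho$, and $\|\nabla^2F(0)\|=\mu$. Thus
$$H^2D^4+2HD^3\mu\le32\alpha\mu\varrho^2=\delta\lambda_1,$$
so Assumption 2 holds. Finally, $\nabla F(yw)=(\sigma_0+\alpha)yw$. Lemma 10(b) with $n=d-1$ gives total error $\gtrsim\sigma_0d\eta^2\gtrsim\mu\delta\sqrt d\,\eta^2$.

(b) Let $n=32T$ and $\sigma=\mu(k-1)/n\le\mu$. It suffices to obtain $F(x_t)\gtrsim\sigma\varrho^2/T$ for all $t<T$. Use the first of the following cases that applies.

1. If $4\eta\sqrt T\le\varrho$, take $A=\mu e_1e_1^\top$ and apply Lemma 10(a).
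2. If $\epsilon\ge\eta\sigma/100$, take $A=\mu e_1e_1^\top+\frac\sigma{200T}e_2e_2^\top$ and apply Lemma 10(a) along $e_2$.
3. If $\eta>\varrho/2$, take $A=\mu e_1e_1^\top+\sigma\sum_{i=2}^{n+1}e_ie_i^\top$, for which $\mathrm{sr}=k$. Lemma 10(b), applied to coordinates $2,\dots,n+1$, gives $F(x_t)=\sigma\varrho^2/2$ for all $t<T$.
4. Otherwise, take the same $A$ as in case 3. For $\tau=0,\dots,T-1$, initialize coordinate $\tau+2$ as in Lemma 10(c), and set the other coordinates to zero. Without projection the coordinates evolve independently, and $\|x_t\|^2\le\frac53\eta^2<\varrho^2$. So the projection is never active. For every $t<T$, coordinate $t+2$ gives $F(x_t)\ge0.4\sigma\eta^2\ge\sigma\varrho^2/(40T)$. ∎

#### Proof of Theorem 5

Let $w=(0,0,1,\dots,1)/\sqrt{d-2}$, and take the quadratic with Hessian
$$A=\mu e_1e_1^\top+\frac\mu{8T}e_2e_2^\top+\mu ww^\top$$
in the original coordinates. It has rank three and $\mathrm{sr}\le3$.

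If $4\eta\sqrt T\le\varrho$, Lemma 10(a) along $e_1$ gives error at least $\mu\varrho^2/8$ for all $t<T$.

If $4\eta\sqrt T>\varrho$ and $\epsilon\le\eta\mu/4$, then
$$\frac{3(d-2)\eta^2}{16\varrho^2}\ge\frac{3(d-2)}{256T}\ge T.$$
Lemma 10(b) along $w$ gives error $\mu\varrho^2/2$ for all $t<T$.

If $\epsilon>\eta\mu/4$, Lemma 10(a) along $e_2$ gives error at least $\mu\varrho^2/(64T)$ for all $t<T$. ∎
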